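# Infinite gain margin of static consensus in passifiable linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of identical hyper-minimum-phase SIMO agents on a fixed digraph with a spanning tree are considered. Each agent varies its feedback gain in time independently, and only a common lower bound on the gains is imposed. For agents that are not asymptotically stable, it is proved that some lower bound guarantees consensus if, and only if, the Leading Set of the digraph has no *rotating cut*. This combinatorial condition involves neither the arc weights nor the agent model. For time-invariant nonlinear gains, an explicit lower bound is shown to suffice on every digraph with a spanning tree. Directed cycles of double integrators are studied in detail.

## 1 Introduction

Static feedback of relative outputs is the simplest consensus protocol. Using the Passification Method [2], Junussov [1, Theorem 1] proved that it synchronizes identical hyper-minimum-phase agents on any digraph with a spanning tree, provided that the common gain satisfies $k>\varkappa_0/r(L)$. Here $\varkappa_0$ is the passification threshold of an agent, and $r(L)$ is the least real part of a nonzero eigenvalue of the Laplace matrix. Nonidentical constant gains are also admitted in [1], but then the bound depends on their ratios.

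A single passifiable plant has an infinite gain margin: any gain that stays above a fixed $k>\varkappa_0$ is stabilizing, however it varies. It is natural to ask whether a network inherits this property. If it does, agents may raise their gains without coordination.

Earlier results do not settle this question. A constant common gain is covered by consensus regions [3], and passifiable MIMO agents with a common gain are treated in [4]. A sufficient criterion of circle type for sector-bounded couplings is given in [5]. Static coupling can fail when the graph itself varies [6]. Even for single integrators, the standard conditions require bounded weights [7], bounded imbalance across cuts [8], or slowly growing imbalance [9]. Independent gains without an upper bound may violate all three.

In this paper the question is answered for every digraph with a spanning tree and every hyper-minimum-phase agent with a non-Hurwitz state matrix. Theorem 1, which contains the theorem of [1] as the case of equal gains, states that the margin is infinite exactly when the Leading Set has no rotating cut. Sufficiency is proved by a compactness argument, so the threshold is made explicit only for special classes of digraphs.

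Theorem 2 shows that the obstruction disappears for time-invariant nonlinear gains. It gives an explicit threshold whose order in the number of agents cannot be improved over weighted digraphs. Section 3 deals with cycles of double integrators.

## 2 Theoretical study

### 2.1 Preliminaries and notations

#### 2.1.1 Notations

The vector of ones is $\mathbf 1$, and $\operatorname{osc}\sigma=\max_i\sigma_i-\min_i\sigma_i$. Convolution on $[0,\infty)$ is denoted by $*$, and $a_+=\max\{a,0\}$. Positive constants $c,c_0,c_1,\dots$ depend only on the digraph and the agent model.

#### 2.1.2 Terms of graph theory

Digraphs have $N\ge2$ vertices and no loops. An arc $(i,j)$ has weight $w_{ij}>0$ and means that $j$ is a neighbour of $i$. The Laplace matrix is given by $(L\sigma)_i=\sum_jw_{ij}(\sigma_i-\sigma_j)$.

A digraph has a directed spanning tree if some vertex is reachable from all vertices. All such vertices form the *Leading Set*, whose size is denoted by $N_0$. This set is strongly connected and has no neighbours outside itself. The other vertices are called followers. If the Leading Set is listed first, then
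$$L=\begin{pmatrix}L_0&0\\L_1&L_2\end{pmatrix}.$$
Zero is a simple eigenvalue of $L$ and of $L_0$, and $r(L)>0$.

Let the Leading Set be split into two nonempty parts. An arc from one part to the other is called *crossing*.

**Definition.** The splitting is a *rotating cut* if:

- **R1)** there are no two consecutive crossing arcs $(i,j),(j,l)$;
- **R2)** there are numbers $\theta_i$ such that each arc $(i,j)$ of the Leading Set satisfies $\theta_j>\theta_i$ if it is crossing, and $\theta_j\le\theta_i$ otherwise.

#### 2.1.3 Passification Lemma

Let $A$ be an $n\times n$ matrix, $B$ a column, and $\chi(s)=C^\top(sI-A)^{-1}B$. The function $g^\top\chi$ is *hyper-minimum-phase* if $\det(sI-A)\,g^\top\chi(s)$ is a Hurwitz polynomial of degree $n-1$ with positive coefficients.

Scaling $g$ only scales the gains, so we assume $g^\top C^\top B=1$. In suitable coordinates $x=\operatorname{col}(\sigma,\eta)$,
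$$A=\begin{pmatrix}a&h^\top\\f&F\end{pmatrix},\qquad B=Cg=\begin{pmatrix}1\\0\end{pmatrix},$$
where $F$ is Hurwitz. Let $\psi(t)=h^\top e^{Ft}f$, with Laplace transform $\hat\psi$. Then $1/(g^\top\chi(s))=s-a-\hat\psi(s)$. Put
$$\varkappa_0=\Big(\sup_{\omega\in\mathbb R}\big[a+\operatorname{Re}\hat\psi(\mathrm i\omega)\big]\Big)_+,\qquad \varkappa_1=a_++\int_0^\infty|\psi(t)|\,dt .$$

**Lemma 1** (Passification Lemma [2]). *If $g^\top\chi$ is hyper-minimum-phase and $\varkappa>\varkappa_0$, then there is $H=H^\top>0$ such that $HB=Cg$ and $HA+A^\top H-2\varkappa Cgg^\top C^\top<0$.*

### 2.2 Problem statement and assumptions

The network consists of the agents
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=C^\top x_i,\qquad i=1,\dots,N.\tag{1}$$
Agent $i$ measures $\overline y_i=\sum_jw_{ij}(y_i-y_j)$. Consensus means that $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. The assumptions are those of [1].

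**A1)** *The function $g^\top\chi$ is hyper-minimum-phase.*

**A2)** *The digraph has a directed spanning tree.*

The controller is
$$u_i=-k_i(t)\,g^\top\overline y_i,\tag{2}$$
with measurable, locally bounded gains. Write $K(t)=\operatorname{diag}(k_i(t))$. For $k>0$ and $1\le M\le\infty$, let $\mathcal K(k,M)$ be the class of gains such that
$$k_i(t)\ge k,\qquad k_i(t)\le Mk_j(t)\qquad\text{for all }i,j,t.$$
So $M=1$ means a common gain, and $M=\infty$ means independent gains. The *critical gain* $k_*(M)$ is the infimum of those $k$ for which all gains in $\mathcal K(k,M)$ give consensus. It is $\infty$ if there is no such $k$.

Let $\Phi(t,s)$ be the transition matrix of the single-integrator network $\dot\sigma=-K(t)L\sigma$. It is row-stochastic. Denote by $r_M$ the supremum of those $\rho>0$ for which some seminorm $|\cdot|$ with kernel $\mathbb R\mathbf 1$ satisfies
$$|\Phi(t,s)\sigma|\le e^{-\rho(t-s)}|\sigma|,\qquad t\ge s,\quad K\in\mathcal K(1,M).\tag{3}$$
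Define $\hat r_M$ in the same way, using only seminorms $(\sigma^\top Q\sigma)^{1/2}$. An empty supremum is zero. For gains in $\mathcal K(k,M)$, estimate (3) holds with $k\rho$ in place of $\rho$.

Three standard facts will be used.

**F1)** If $\operatorname{osc}\Phi(t,0)\sigma\le \mathrm{const}\cdot e^{-\rho t}\operatorname{osc}\sigma$ uniformly over $\mathcal K(1,M)$, then $r_M\ge\rho$. Indeed, the class is closed under shifts and concatenations, so $|\sigma|=\sup_{K,t}e^{\rho t}\operatorname{osc}\Phi(t,0)\sigma$ satisfies (3). For finite $M$ it is enough to check gains with values in $[1,M]$, by the time change $d\tau=\min_ik_i(t)\,dt$.

**F2)** For $0<\rho<r(L)$, the matrix $L_2-\rho I$ is a nonsingular M-matrix. Hence $\omega=(L_2-\rho I)^{-1}\mathbf 1$ is positive and $L_2\omega\ge\rho\omega$. If the follower gains $K_2(t)$ are at least $k$, then by comparison the flow of $\dot\xi=-K_2(t)L_2\xi$ contracts the norm $\max_i|\xi_i|/\omega_i$ at rate $k\rho$.

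**F3)** The coupling alone acts on $(\sigma,\eta)$ as $\Phi\oplus I$, which does not expand the maximum norm. By Gronwall's inequality, the transition matrix of (1), (2) has norm at most $e^{c(t-s)}$, whatever the gains are.

Eliminating $\eta_i$ gives an equation for $\sigma=\operatorname{col}(\sigma_1,\dots,\sigma_N)$:
$$\dot\sigma=a\sigma+\psi*\sigma+d+u,\qquad d_i(t)=h^\top e^{Ft}\eta_i(0).\tag{4}$$
Since $F$ is Hurwitz, (exponential) decay of $\operatorname{osc}\sigma$ implies (exponential) consensus.

**Lemma 2.** *Let the flow of $\dot\xi=-\Lambda(t)\xi$ contract a seminorm $|\cdot|$, as in (3), at rate $\rho>\varkappa_1$. Let*
$$\dot\xi=(aI-\Lambda(t))\xi+\psi*\xi+d,$$
*where $d$ is continuous and tends to zero. Then $|\xi(t)|\to0$. The decay is exponential if that of $d$ is.*

*Proof.* Variation of constants gives $|\xi|\le m+\gamma*|\xi|$, where $m(t)\to0$ and $\gamma=e^{-(\rho-a)t}*|\psi|$. Here $\|\gamma\|_{L^1}=\|\psi\|_{L^1}/(\rho-a)<1$. So $|\xi|$ is bounded, and $\limsup|\xi|\le\|\gamma\|_{L^1}\limsup|\xi|$, which proves the first claim. For the second, multiply the inequality by $e^{\varepsilon t}$ with a small $\varepsilon>0$. □

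### 2.3 Independent time-varying gains

**Theorem 1.** *Let A1 and A2 hold.*

*(a) Let $1\le M\le\infty$. If $k\hat r_M>\varkappa_0$ or $kr_M>\varkappa_1$, then all gains in $\mathcal K(k,M)$ give exponential consensus, and $x_i(t)-e^{At}x_\infty\to0$ for some vector $x_\infty$. Moreover, $\hat r_1=r(L)$, and $r_M>0$ for every finite $M$.*

*(b) If the Leading Set has no rotating cut, then $r_\infty>0$.*

*(c) Let the Leading Set have a rotating cut. If $A$ is not Hurwitz, then $k_*(\infty)=\infty$. If $A$ has an eigenvalue with positive real part, or if $a>0$, then for every $k\ge2$ there are periodic piecewise constant gains with values in $[k,\,c_1k^3\ln k]$ under which the disagreement of some solution grows exponentially. In these two cases $k_*(M)\ge c_2\sqrt{M/\ln M}$ for large $M$.*

*Consequently, for non-Hurwitz $A$, the critical gain $k_*(\infty)$ is finite if, and only if, the Leading Set has no rotating cut.*

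*Proof of (a).* If $kr_M>\varkappa_1$, apply Lemma 2 to (4) with $\Lambda=KL$.

If $k\hat r_M>\varkappa_0$, choose $Q$ and $\rho$ in (3) with $\varkappa=k\rho>\varkappa_0$. Differentiating (3) for constant gains shows that $\sigma^\top QKL\sigma\ge\varkappa\,\sigma^\top Q\sigma$ for every admissible value of $K$. With $H$ from Lemma 1, the function $V=x^\top(Q\otimes H)x$ satisfies
$$\dot V\le x^\top\big(Q\otimes(HA+A^\top H-2\varkappa Cgg^\top C^\top)\big)x\le-\gamma V$$
for some $\gamma>0$.

Let us find the asymptotic motion. For an integer $m$, the function $x(t)-\mathbf 1\otimes e^{A(t-m)}x_1(m)$ solves the closed loop and is exponentially small at $t=m$. By F3, $x_i(t)=e^{A(t-m)}x_1(m)+O(e^{-\gamma' m})$ on $[m,m+1]$, with some $\gamma'>0$. In particular, $x_1(m+1)=e^Ax_1(m)+\epsilon_m$ with exponentially small $\epsilon_m$. Let $\Pi$ be the spectral projector of $A$ for the closed right half-plane. The series
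$$x_\infty=\Pi x_1(0)+\sum_{m\ge0}e^{-A(m+1)}\Pi\epsilon_m$$
converges and gives the required vector.

The equality $\hat r_1=r(L)$ is Lyapunov's theorem on $\mathbb R^N/\mathbb R\mathbf 1$. Finally, let the gains lie in $[1,M]$. Expand the transition matrix of the nonnegative matrix $M\max_iL_{ii}\cdot I-KL$ in its Peano–Baker series. The terms given by paths to a leading vertex bound one column of $\Phi(t+1,t)$ from below, uniformly in the gains. So $\operatorname{osc}$ contracts by a fixed factor in unit time, and F1 gives $r_M>0$.

*Proof of (b).* Consider single integrators with gains at least 1 and $\operatorname{osc}\sigma(0)=1$. By Lemma 5 of Section 2.4, there is a time $T_1$, independent of the gains, after which all leading coordinates stay in an interval $[m_-,m_+]$ of length at most $1/4$. For $N_0=1$ this is trivial.

After $T_1$, the follower vectors $(\sigma_i-m_+)$ and $(m_--\sigma_i)$ both satisfy $\dot\xi\le-K_2L_2\xi$. By comparison and F2, their entries are at most $1/8$ after a further time that is independent of the gains. So $\operatorname{osc}$ is halved in a uniform time, and F1 applies.

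*Proof of (c).* The Leading Set evolves autonomously, so we may assume that it is the whole digraph. We may also assume $k\ge2$. Let $\mathbf e\in\{\pm1\}^N$ be the sign vector of the cut.

*Step 1: an ideal sweep.* Let $S_1,\dots,S_q$ be the level sets of $\theta$ in increasing order. Crossing arcs exist, so these sets are proper. The corresponding principal submatrices of $L$ are therefore nonsingular M-matrices.

Let $D_\nu$ be the diagonal indicator matrix of $S_\nu$. Then $e^{-tD_\nu L}=R_\nu+O(e^{-ct})$. Here $R_\nu\sigma$ is the unique vector that equals $\sigma$ outside $S_\nu$ and satisfies $(LR_\nu\sigma)_i=0$ on $S_\nu$. Put $R=R_q\cdots R_1$.

Suppose that, for some number $\gamma$, we have $\sigma_j=\gamma\mathbf e_j$ for every crossing arc $(i,j)$. We claim that $R\sigma=-\gamma\mathbf e$. Assume that the levels before $S_\nu$ already carry the values $-\gamma\mathbf e_j$, and take an arc $(i,j)$ with $i\in S_\nu$.

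- If the arc is crossing, then $j$ is still untouched by R2, and it carries $\gamma\mathbf e_j=-\gamma\mathbf e_i$.
- Otherwise $\mathbf e_j=\mathbf e_i$, and either $j\in S_\nu$ or $j$ already carries $-\gamma\mathbf e_i$.

So the values $-\gamma\mathbf e_i$ solve the equations on $S_\nu$, and the claim follows by induction.

The vector $L\mathbf e$ is nonzero only at initial vertices of crossing arcs. By R1 it vanishes at their end vertices. Taking $\gamma=1$ and $\gamma=0$, we obtain
$$R\mathbf e=-\mathbf e,\qquad RL\mathbf e=0.\tag{5}$$

*Step 2: admissible gains.* Take an integer $m\ge k^2$ and put
$$\tau=1/m,\qquad \tau_1=k\tau^2,\qquad \bar k=k+\frac{2\ln m}{c\,\tau_1},$$
with $c$ from Step 1. A *pause* is an interval of length $\tau$ on which all gains equal $k$. In a *sweep*, the sets $S_1,\dots,S_q$ receive the gain $\bar k$ in turn, each for time $\tau_1$, while the other gains equal $k$.

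Let $\Psi_0$ and $\Psi_1$ be the transition matrices of the closed loop over a pause and over a sweep. Let $\mathcal R$ act as $R$ on $\sigma$ and as the identity on $\eta$. Each stage of a sweep is the nonexpanding flow $e^{-t(\bar k-k)D_\nu L}\oplus I$, perturbed by a generator of norm $O(k)$. Hence
$$\Psi_1=\mathcal R+O\big(k\tau_1+e^{-c(\bar k-k)\tau_1}\big)=\mathcal R+O(k^2\tau^2).$$
Here and below the implied constants do not depend on $k$ or $m$.

Let $E\xi=\mathbf e\otimes\xi$ and $J=(-1)\oplus I_{n-1}$. Then
$$\Psi_0E=E(I+\tau A)-k\tau\,(L\mathbf e)\otimes Bg^\top C^\top+O(k^2\tau^2).$$
By (5), $\mathcal RE=EJ$, and $\mathcal R$ annihilates the middle term. Therefore
$$\Psi_1^2\Psi_0E=E(I+\tau A)+O(k^2\tau^2),$$
$$(\Psi_1\Psi_0)^2E=E\big(I+\tau(A+JAJ)\big)+O(k^2\tau^2).$$

Let $A'$ be either $A$ or $A+JAJ=2a\oplus2F$. Repeat the corresponding schedule $m$ times, and denote the resulting transition matrix by $\Xi_m$. The total duration lies in $[1,2+2N]$. By F3, $\Xi_m$ and all partial products have norm at most $c_3$. Summing the $m$ errors gives
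$$\Xi_mE=Ee^{A'}+O(k^2/m).\tag{6}$$

*Step 3: loss of consensus.* Pass to the quotient by the invariant subspace $\mathbf 1\otimes\mathbb R^n$. The map $E$ remains injective, because $\mathbf e$ is not constant. By (6), every limit point $\Xi$ of $\Xi_m$ as $k^2/m\to0$ has all eigenvalues of $e^{A'}$ in its spectrum.

Suppose that $A'$ has an eigenvalue with positive real part. By compactness, $\Xi_m$ has spectral radius greater than 1 whenever $m\ge c_4k^2$, for some $c_4\ge1$. Take $m=\lceil c_4k^2\rceil$ and repeat the schedule periodically. This gives exponential growth with $\bar k\le c_1k^3\ln k$. The gain ratio is at most $c_1k^2\ln k$, which yields the bound on $k_*(M)$.

Suppose only that $A$ is not Hurwitz. Fix $k$ and take $A'=A$. A limit point $\Xi$ has a left eigenvector $\ell$ of unit norm whose eigenvalue has modulus at least 1. Choose a real unit vector $z_0$ with $\ell z_0\ne0$, and indices $m_\nu$ such that
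$$\sum_{\nu\ge1}c_3^{\nu-1}\|\Xi_{m_\nu}-\Xi\|<|\ell z_0|/2.$$
The vectors $z_\nu=\Xi_{m_\nu}z_{\nu-1}$ satisfy $|\ell z_\nu|\ge|\ell z_{\nu-1}|-c_3^{\nu-1}\|\Xi_{m_\nu}-\Xi\|$, so $|\ell z_\nu|\ge|\ell z_0|/2$ for all $\nu$. Each schedule lasts at least one time unit, so the concatenated gains are locally bounded. They belong to $\mathcal K(k,\infty)$ and do not give consensus. □

For $M=1$, part (a) gives Theorem 1 of [1]. In that case $v^\top u=0$ for the left null vector $v$ of $L$ with $v^\top\mathbf 1=1$, so one can take $x_\infty=(v^\top\otimes I_n)x(0)$. Absorbing constant gain ratios into the weights gives Theorem 2 of [1].

### 2.4 Single integrators without a rotating cut

In this section the digraph is strongly connected. Put $p_{ij}=w_{ij}/L_{ii}$ and $P=(p_{ij})$, and let $p$ be the least positive $p_{ij}$. After a constant rescaling of time, the single-integrator network with gains at least 1 takes the form
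$$\dot\sigma_i=\kappa_i(t)\zeta_i,\qquad \zeta_i=\sum_jp_{ij}\sigma_j-\sigma_i,\qquad\kappa_i(t)\ge1.\tag{7}$$
A *trajectory* is a solution with values in $[0,1]^N$. If $\sigma$ is a trajectory, so is its mirror image $\mathbf 1-\sigma$.

The function $\zeta_i$ is continuous, so it vanishes at every interior local extremum of $\sigma_i$. Hence the extreme values of an agent are averages of the values of its neighbours, however large the gains are. The argument rests on this observation.

Let $\varphi:I\to[0,1]$ be continuous on a compact interval, and let $0<\delta\le1$. A *sample* $\Sigma$ is a finite, possibly empty, sequence $s_1\le t_1\le\dots\le s_m\le t_m$ in $I$. The points $s_\nu$ are called *troughs* and the points $t_\nu$ are called *peaks*. Put
$$\Sigma[\varphi]=\sum_{\nu=1}^m\big(\varphi(t_\nu)-\varphi(s_\nu)-1+\delta\big),\qquad U_\delta(\varphi)=\sup_\Sigma\Sigma[\varphi].$$
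This is the upward truncated variation [10]. The quantity $U_1=\lim_{\delta\uparrow1}U_\delta$ is the ordinary positive variation.

For $\delta<1$, uniform continuity bounds the number of positive terms, so the supremum is attained. A maximizing sample with the least $m$ is called *optimal*. In an optimal sample, $\varphi$ at each peak exceeds $\varphi$ at the adjacent troughs by more than $1-\delta$, since otherwise two adjacent points could be deleted. Therefore its points are distinct local extrema, with $\varphi<\delta$ at troughs and $\varphi>1-\delta$ at peaks.

For a trajectory on $I$ and $\delta<1$, fix optimal samples $\Sigma_i$ of the functions $\sigma_i$. At points of $\Sigma_i$ interior to $I$ we have $\zeta_i=0$. So for every arc $(i,j)$,
$$\sigma_j<\delta/p\ \text{ at interior troughs of }\Sigma_i,\qquad \sigma_j>1-\delta/p\ \text{ at interior peaks of }\Sigma_i.\tag{8}$$

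**Lemma 3.** *There is a constant $c_0$, independent of the trajectory, $I$ and $\delta$, such that*
$$U_\delta(\sigma_j)-\Sigma_i[\sigma_j]\le c_0\quad\text{for all arcs }(i,j)\text{ and }\delta<1,\tag{9}$$
$$|U_\delta(\sigma_i)-U_\delta(\sigma_j)|\le c_0\quad\text{for all }i,j\text{ and }\delta\le1.\tag{10}$$

*Proof.* Let $\delta<1$. Write $U_i=U_\delta(\sigma_i)$ and $\Delta_{ij}=U_j-\Sigma_i[\sigma_j]\ge0$. At most two points of $\Sigma_i$ are ends of $I$, and $|\zeta_i|\le1$ there. At the other points $\zeta_i=0$. Hence
$$U_i-\sum_jp_{ij}U_j=\beta_i-\sum_jp_{ij}\Delta_{ij},\qquad|\beta_i|\le2.$$
Multiplying by the positive stationary distribution $\pi$ of $P$ gives $\sum_{i,j}\pi_ip_{ij}\Delta_{ij}\le2$, which proves (9). It follows that $(I-P)U$ is bounded. The kernel of $I-P$ is $\mathbb R\mathbf 1$, so (10) holds. The case $\delta=1$ is obtained in the limit. □

Three more terms are needed.

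- A *$\delta$-dip* of $\varphi$ is a closed interval with $\varphi\ge1-\delta/4$ at both ends and $\varphi\le\delta/4$ at some point.
- A *$\delta$-skip* of an arc $(i,j)$ is a $\delta$-dip of $\sigma_j$ on which $\sigma_i\ge\delta$.
- A time $t$ is a *$\delta$-leak* of consecutive arcs $(i,j),(j,l)$ if $\Sigma_i$ has a trough $s>t$ such that $\sigma_l\ge2\delta/p^2$ on $[t,s]$.

**Lemma 4.** *Let $0<\delta<p/2$.*

*(i) Every $\delta$-dip of $\sigma_i$ contains a trough of $\Sigma_i$.*

*(ii) An arc has at most $4c_0/\delta$ pairwise disjoint $\delta$-skips.*

*(iii) The $\delta$-leaks of a pair of consecutive arcs have total measure at most $c_0/\delta$.*

*Proof.* Suppose that $m$ disjoint $\delta$-dips of $\varphi$ contain no trough of a sample $\Sigma$. We show that
$$U_\delta(\varphi)\ge\Sigma[\varphi]+m\delta/4.\tag{11}$$
Group the dips by the last trough $s_\nu$ that precedes them. For each nonempty group, move the peak $t_\nu$ to the left end of the first dip of the group. This costs at most $\delta/4$. Dips that have no preceding trough need no such move. Now add to the sample a lowest point and the right end of every dip. Each added pair gains at least $\delta/2$, which proves (11).

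Statement (i) follows from (11) and the optimality of $\Sigma_i$. A skip of $(i,j)$ contains no trough of $\Sigma_i$, so (ii) follows from (11) and (9).

For (iii), let $t$ be a leak with trough $s$. This trough is interior, so $\sigma_j(s)<\delta/p$ by (8). At points of $[t,s]$ where $\sigma_j\le\delta/p$,
$$\zeta_j\ge p\sigma_l-\sigma_j\ge\delta/p\ge\delta .$$
Going backward from $s$, we conclude that $\sigma_j<\delta/p$ on all of $[t,s]$, and that $\dot\sigma_j\ge\delta$ almost everywhere there.

By (8) and $\delta<p/2$, the interval $[t,s]$ contains no peak of $\Sigma_i$. So the trough $s$ may be moved to $t$, and this increases $\Sigma_i[\sigma_j]$ by at least $\delta(s-t)$. The leaks belonging to $s$ form an interval with right end $s$. Move each trough to the left end of its interval and apply (9). □

**Lemma 5.** *If a strongly connected digraph has no rotating cut, then there are $T,\varepsilon>0$ such that every solution of (7) satisfies $\operatorname{osc}\sigma(T)\le(1-\varepsilon)\operatorname{osc}\sigma(0)$.*

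*Proof.* Suppose the contrary. Since $\operatorname{osc}\sigma$ does not increase, for every $T>1$ there is a trajectory on $[0,T]$ with $\operatorname{osc}\sigma\ge1-1/T$ throughout. We construct a rotating cut from these trajectories. Optimal samples are taken on $[0,T]$.

*Step 1: a limit curve.* Introduce the clock
$$\tau(t)=t+\sum_i\int_0^t|\dot\sigma_i|.$$
Fix an integer $q\ge2$. The *window* of $t$ is the set of times at clock distance at most $q$ from $t$. Call $t$ *good* if its window contains neither $0$ nor $T$ nor a $\delta$-skip, and $t$ is not a $\delta$-leak. This is required for all $\delta=2^{-\nu}p$ with $2\le\nu\le q$, for all arcs and pairs of consecutive arcs, and for both $\sigma$ and its mirror image.

The times that are not good are covered by a set whose measure is bounded independently of $T$. For leaks this is Lemma 4(iii). For the ends of $[0,T]$ it holds because clock distance is at least real distance. For skips, fix an arc and $\delta$. Among the times whose windows contain a skip, take a maximal family with pairwise clock distances greater than $2q$. By Lemma 4(ii) it has at most $4c_0/\delta$ members, and every other such time is within $2q$ of one of them.

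So for each $q$ there are $T_q\ge q$ and a trajectory $\sigma^q$ on $[0,T_q]$ that has a good time. Parametrize $\sigma^q$ by its clock, with the origin at this time. The coordinates are then 1-Lipschitz on $[-q,q]$. A subsequence converges locally uniformly to a curve $Y:\mathbb R\to[0,1]^N$. It satisfies $\max_iY_i(s)=1$ and $\min_iY_i(s)=0$ for all $s$.

*Step 2: three properties of $Y$.* Let $b\in\{0,1\}$, and let $(i,j)$ be an arc.

**P1)** *If $Y_i(s_0)\ne b$ and $s$ is the first time after $s_0$ with $Y_i(s)=b$, then $Y_j(s)=b$.*

By symmetry, let $b=1$. If $Y_j(s)<1$, then $\zeta_i<0$ on a fixed neighbourhood of $s$ for all large $q$. So $Y_i$ does not increase there, and it equals 1 just before $s$. This is a contradiction.

**P2)** *If $Y_j$ takes the values $1-b,\,b,\,1-b$ at times $s_1<s_2<s_3$, then $Y_i=b$ somewhere on $[s_1,s_3]$.*

Otherwise, for a small $\delta=2^{-\nu}p$ and all large $q$, this interval is a $\delta$-skip for $\sigma^q$ or for its mirror image. It lies in the window of the good time, which is impossible.

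**P3)** *Every $Y_i$ takes both values 0 and 1 on every half-line.*

We first show that no $Y_i$ is constant on a half-line. Suppose that one is. On a compact subinterval, for $\delta<1$ and large $q$, we have $U_\delta(\sigma_i^q)=0$. By (10), $U_\delta(\sigma_l^q)\le c_0$ for all $l$. Letting $q\to\infty$ and then $\delta\to1$ shows that every $Y_l$ has bounded variation on the half-line.

So $Y$ has a limit at the infinite end. This limit is not a multiple of $\mathbf 1$. Hence there are $l$ and $\gamma>0$ such that $|(PY-Y)_l|\ge2\gamma$ on a smaller half-line.

Take a compact interval $I$ in that half-line. For large $q$, the coordinate $\sigma_l^q$ is monotone on $I$, with speed at least $\gamma$ in real time. So the real duration of $I$ is at most $1/\gamma$, and $U_1(\sigma^q_l)\le1$ on $I$. By (10), each coordinate has total variation at most $2c_0+3$ on $I$. The clock length of $I$ is therefore at most $1/\gamma+N(2c_0+3)$. This is absurd, since $I$ may be arbitrarily long.

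Now fix $b$ and one of the ends $\pm\infty$. Let $S$ be the set of vertices $i$ such that $Y_i=b$ at times tending to that end. This set is nonempty. For $i\in S$, the function $Y_i$ is not constant on any half-line, so there are times as in P1 tending to that end. Hence all neighbours of $i$ belong to $S$. By strong connectivity, $S$ contains every vertex, which proves P3.

*Step 3: the cut and condition R2.* Define the *label* of $i$ at time $s$ as the last of the values $0,1$ that $Y_i$ takes on $(-\infty,s]$. A change of label is called a *flip*. By P3 and the Lipschitz property, the flips of each vertex form a discrete set that is unbounded in both directions.

Let $(i,j)$ be an arc, and let $s<s'$ be successive flips of $i$, to $1-b$ and to $b$ respectively. Then
$$j\text{ has exactly one flip in }(s,s'].\tag{12}$$
Indeed, P1 gives $Y_j(s)=1-b$ and $Y_j(s')=b$, so the number of flips is odd. If there were at least three, P2 would give $Y_i=b$ between $s$ and the second of them, that is, before $s'$.

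Split the vertices according to their labels at time 0. Both parts are nonempty. Let $\theta_i\le0<\theta_i'<\theta_i''$ be successive flips of $i$. For an arc $(i,j)$, the labels of $i$ and $j$ agree at time $\theta_i$. By (12), the arc is crossing exactly when $j$ flips in $(\theta_i,0]$, that is, when $\theta_j>\theta_i$. This is R2.

*Step 4: condition R1.* Suppose that $(i,j)$ and $(j,l)$ are both crossing. Passing to mirror images if necessary, let the labels of $i,j,l$ at time 0 be $1,0,1$. By (12), $\theta_j'$ is the only flip of $j$ in $(\theta_i',\theta_i'']$, and $\theta_l'>\theta_j'$. A coordinate is positive while its label is 1. Hence
$$Y_i>0\text{ on }[\theta_i,0],\qquad Y_l>0\text{ on }[0,\theta_j'],\qquad Y_j>0\text{ on }[\theta_j',\theta_i''].$$

Choose $\delta=2^{-\nu}p$ so small that these three functions exceed $2\delta/p^2$ on their intervals. For large $q$ the same bounds hold for $\sigma^q$, and $[\theta_i,\theta_i'']$ is a $\delta$-dip of $\sigma_i^q$. By Lemma 4(i), this dip contains a trough $s$ of $\Sigma_i$. There $\sigma_i^q(s)<\delta$ and, by (8), $\sigma_j^q(s)<\delta/p$.

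The first and third bounds now force $0<s<\theta_j'$. The second bound then shows that the good time is a $\delta$-leak. This contradiction proves R1. So the digraph has a rotating cut, contrary to the hypothesis. □

### 2.5 Independent nonlinear gains

Consider the controller
$$u_i=-\phi_i(g^\top\overline y_i),\qquad z\,\phi_i(z)\ge kz^2\quad\text{for all }z\in\mathbb R.\tag{13}$$
The functions $\phi_i$ are locally Lipschitz. They need not be equal or monotone, and they have no upper sector bound.

**Theorem 2.** *Let A1 and A2 hold. Controller (13) gives consensus if*
$$k>\max\{1,(N_0-1)^2\}\,\frac{\varkappa_1}{r(L)}.\tag{14}$$

*Proof.* Along each solution, (13) has the form (2) with gains at least $k$. By F3, solutions exist for all $t\ge0$. Steps 1 and 2 concern only the Leading Set. They are not needed if $N_0=1$.

*Step 1: a Poincaré inequality.* Let $v>0$ satisfy $v^\top L_0=0$ and $v^\top\mathbf 1=1$. Use the inner product $\langle\xi,\xi'\rangle=\sum_iv_i\xi_i\xi_i'$ and its norm. We show that
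$$\langle\xi,L_0\xi\rangle\ge\lambda\|\xi\|^2\quad\text{for }\xi\perp\mathbf 1,\qquad\lambda=r(L)/(N_0-1)^2.\tag{15}$$

For a vertex set $S$ put $\Gamma(S)=\sum_{l\in S,\,m\notin S}v_lw_{lm}$. Since $v^\top L_0=0$, this quantity is unchanged when $S$ is replaced by its complement.

For $i\ne j$ define $b_{ij}\perp\mathbf 1$ by $\langle b_{ij},\xi\rangle=\xi_i-\xi_j$. Let $\varphi\perp\mathbf 1$ solve $L_0\varphi=b_{ij}$, and put $\Omega_{ij}=\langle b_{ij},\varphi\rangle=\varphi_i-\varphi_j>0$. The function $\varphi$ is harmonic outside $\{i,j\}$, so its values lie in $[\varphi_j,\varphi_i]$. If $i\in S$ and $j\notin S$, then
$$1=\sum_{l\in S}v_l(L_0\varphi)_l=\sum_{l\notin S,\,m\in S}v_lw_{lm}\varphi_m-\sum_{l\in S,\,m\notin S}v_lw_{lm}\varphi_m\le\Gamma(S)\,\Omega_{ij}.$$

Order the entries of $\xi$ decreasingly. Let $\gamma_\nu$ be the successive gaps, and let $S_\nu$ consist of the first $\nu$ vertices. Then
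$$\langle\xi,L_0\xi\rangle=\tfrac12\sum_{l,m}v_lw_{lm}(\xi_l-\xi_m)^2\ge\sum_\nu\Gamma(S_\nu)\gamma_\nu^2 .$$
The Cauchy–Schwarz inequality, applied to the gaps between $i$ and $j$, now gives
$$(\xi_i-\xi_j)^2\le(N_0-1)\,\Omega_{ij}\,\langle\xi,L_0\xi\rangle.\tag{16}$$

On $\mathbf 1^\perp$ we have $\|\xi\|^2=\sum_{i<j}v_iv_j\langle b_{ij},\xi\rangle^2$. So $\sum_{i<j}v_iv_j\Omega_{ij}$ is the trace of $L_0^{-1}$ on this subspace, which is at most $(N_0-1)/r(L)$. Summing (16) with weights $v_iv_j$ proves (15).

*Step 2: the Leading Set.* Put $z=L_0\sigma$, $\phi=\operatorname{col}(\phi_i(z_i))$ and $\tilde\phi=\phi-\langle\phi,\mathbf 1\rangle\mathbf 1$. By (4),
$$\dot z=az+\psi*z+L_0d-L_0\tilde\phi,$$
and all terms are orthogonal to $\mathbf 1$. Since $k\|z\|^2\le\langle\tilde\phi,z\rangle$, we have $k\|z\|\le\|\tilde\phi\|$. By (15), the nonnegative function $V=\sum_iv_i\int_0^{z_i}\phi_i$ satisfies
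$$\dot V\le\|\tilde\phi\|\big(a_+\|z\|+\|\psi*z\|+\|L_0d\|\big)-\lambda\|\tilde\phi\|^2 .$$
Integration and Young's convolution inequality give
$$(\lambda-\varkappa_1/k)\|\tilde\phi\|_{L^2(0,T)}^2\le V(0)+\|L_0d\|_{L^2}\|\tilde\phi\|_{L^2(0,T)} .$$
By (14), the coefficient on the left is positive. So $\tilde\phi$, $z$ and $\dot z$ are square integrable. Hence $z\to0$, and the inputs of the leading agents tend to zero.

*Step 3: followers.* Let $\xi=L_2^{-1}(L_1\ \ L_2)\,\sigma$, where $\sigma$ now denotes the full vector. The follower inputs equal $-K_2(t)L_2\xi$. By (4) and Step 2,
$$\dot\xi=(aI-K_2(t)L_2)\xi+\psi*\xi+\tilde d,\qquad\tilde d(t)\to0 .$$
Since $k\,r(L)>\varkappa_1$, F2 and Lemma 2 give $\xi\to0$. So $L\sigma\to0$, and consensus follows. □

## 3 Double-integrator networks

### 3.1 Agents description

Take the double integrators of [1], for which $g^\top\chi(s)=(s+1)/s^2$. Since $s^2/(s+1)=s-1+1/(s+1)$, we have
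$$a=1,\qquad\psi(t)=-e^{-t},\qquad\varkappa_0=1,\qquad\varkappa_1=2.$$
On the unit weighted directed cycle with arcs $(i,i+1)$, indices modulo $N$, a constant common gain gives consensus exactly when $k>\frac12\cot^2(\pi/N)$ [1, Theorem 3].

### 3.2 Conditions on consensus in cycles

**Theorem 3.** *Let these agents be connected in the unit weighted directed cycle. If $N\le3$, then $k_*(\infty)\le2$. If $N\ge4$, then $k_*(\infty)=\infty$. For $N=4$ and large $M$,*
$$c_2\sqrt{M/\ln M}\le k_*(M)\le16\sqrt M .$$

*Proof.* For $N\le3$, any two vertices are joined by an arc. This applies in particular to a maximal and a minimal coordinate. So single integrators satisfy $\frac d{dt}\operatorname{osc}\sigma\le-\operatorname{osc}\sigma$, and $r_\infty\ge1$.

For $N\ge4$, separate $\{1,2\}$ from the other vertices. The crossing arcs are $(2,3)$ and $(N,1)$. Put $\theta_1=\theta_3=1$ and $\theta_i=0$ otherwise. This is a rotating cut, and Theorem 1(c) applies.

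It remains to prove that $r_M\ge1/(8\sqrt M)$ for $N=4$. Take single integrators with gains in $[1,M]$, and put $z_i=\sigma_i-\sigma_{i+1}$. Almost everywhere,
$$\tfrac d{dt}|z_i|=k_{i+1}|z_{i+1}|-k_i|z_i|-\ell_{i+1},\qquad\ell_j=k_j\big(|z_j|-z_j\operatorname{sgn}z_{j-1}\big)\ge0 .$$
Let $S=\sum_i|z_i|$, $\ell=\sum_j\ell_j$ and $\mu=\min\{|z_1|+|z_3|,\ |z_2|+|z_4|\}$. Then $\dot S=-\ell$ and $\dot\mu\ge-M\mu-\ell$.

Call $j$ a *front* if $z_j\ne0$ and $z_{j-1}z_j\le0$. At a front, $\ell_j\ge|z_j|$; elsewhere $\ell_j=0$. Since $\sum_iz_i=0$, we have $\ell\ge S/2$ if all positive entries, or all negative entries, are fronts.

So if $\ell<S/2$, the cyclic sign pattern is $++--$. Its two fronts are opposite vertices, and $\ell=2\sum_{\text{fronts}}k_j|z_j|$. They are therefore the pair that defines $\mu$, and $\dot\mu\ge(S-\ell)/2$. In all cases $\ell\ge\mu$.

Put $\varepsilon=1/(4\sqrt M)$ and $V=S-\varepsilon\min\{\mu,\varepsilon S\}$. Almost everywhere one of the following cases holds.

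- If $\mu\ge\varepsilon S$, then $\dot V=-(1-\varepsilon^2)\ell\le-\varepsilon S/2$.
- If $\mu<\varepsilon S$ and $\ell\ge S/2$, then $\dot V\le-(1-\varepsilon)\ell+\varepsilon^2MS\le-5S/16$.
- If $\mu<\varepsilon S$ and $\ell<S/2$, then $\dot V\le-\ell-\varepsilon(S-\ell)/2\le-\varepsilon S/2$.

Hence $\dot V\le-\varepsilon V/2$. Since $V$ is comparable with $\operatorname{osc}\sigma$, F1 and Theorem 1(a) complete the proof. □

So the exponent $1/2$ in Theorem 1(c) cannot be increased.

The quadratic factor in (14) is also unavoidable for weighted digraphs. Give the arc $(1,2)$ of the cycle a small weight $\varepsilon$. Then $r(L)\to1$ as $\varepsilon\to0$. The constant gains $k_1=k/\varepsilon$ and $k_2=\dots=k_N=k$ reproduce the unit weighted cycle, where consensus fails for $k\le\frac12\cot^2(\pi/N)\sim N^2/(2\pi^2)$. In particular, the bound $\varkappa_0/r(L)$ does not extend to independent gains, even constant ones.

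## 4 Examples

In the first three examples, the thresholds hold for every agent satisfying A1 and all gains $k_i(t)\ge k$.

**Connected undirected graphs.** The choice $Q=L$ gives $\hat r_\infty=r(L)$. So $k>\varkappa_0/r(L)$ suffices.

**Networks with a leader.** If $N_0=1$, then F2 gives $r_\infty=r(L)$. So $k>\varkappa_1/r(L)$ suffices.

**Unit weighted tournaments.** As in the proof of Theorem 3, $r_\infty\ge1$. So $k>\varkappa_1$ suffices for every $N$.

**Small Leading Sets.** By R1, each part of a rotating cut has at least two vertices. So the margin is infinite whenever $N_0\le3$.

**The twenty node digraph of [1].** Its Leading Set is a directed cycle on ten vertices. For double integrators, no lower bound on time-varying gains guarantees consensus, although Theorem 2 provides one for time-invariant nonlinear gains.

## 5 Reference remarks

The Lyapunov function with matrix $Q\otimes H$ in Theorem 1(a) is that of [1]. Positivity of $r_M$ for finite $M$ goes back to [7], and the seminorm in F1 is the construction of [11]. Lemma 2 is a standard small-gain argument.

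Loss of consensus under rapidly diverging weights was shown in [9], by an example in which individual arcs are switched on and off. Here the digraph is fixed and only the node gains vary. The sweep in Theorem 1(c) is a block Gauss–Seidel step. Truncated variation was introduced by Łochowski, see [10].

Lyapunov functions of the kind used in Theorem 2 appear for single integrators in [12]. A comparison of the same nature as (15), which also depends on the stationary distribution, is [13, Lemma 6]. The numbers $\Omega_{ij}$ are commute times, see [14].

The rotating cut criterion, Lemmas 3–5 and the square-root law of Theorem 3 appear to be new.

## 6 Conclusions

For non-Hurwitz hyper-minimum-phase agents on a fixed digraph with a spanning tree, static consensus has an infinite margin with respect to independent time-varying gains exactly when the Leading Set has no rotating cut. For time-invariant nonlinear gains the margin is infinite on every such digraph, with an explicit threshold.

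An explicit lower bound on $r_\infty$ for general digraphs without a rotating cut has not been obtained. Optimality of the constant $\varkappa_1$ is not claimed.
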